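\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\diag}{diag}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Detection limits for impropriety of complex, quaternion and group-symmetric random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian vector is proper with respect to a compact group when its covariance commutes with that group. Complex properness, quaternion properness and independence of several blocks are examples. This paper determines how well a fixed-rank departure from such a symmetry can be detected when the dimension and the sample size grow proportionally and the noise covariance is unknown. The answer depends on one explicit finite-dimensional operator $\cL$. The best worst-case power over all tests tends to one if and only if $\|\cL\|\ge1$. Below this threshold it is the power of a Gaussian shift of size $\sigma$, where $\sigma^2=-\frac12\log\det(I-\cL)$. Explicit tests attain these limits. For complex vectors, the threshold is the phase transition of Roy's test. For quaternion vectors it is not: Roy's statistic can require three times the squared impropriety that an optimal test needs.
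\end{abstract}

\section{Introduction}

A centered complex Gaussian vector is \emph{proper} when multiplication by a unit complex number leaves its law unchanged. Replacing the unit circle by another compact group gives the symmetry models of Andersson \cite{And}. They include quaternion properness, independence of several channels, and block-circulant covariances. Generalized likelihood ratio tests and locally most powerful invariant tests are available for many of them \cite{SSH,Via,GW,Ram}.

Chatelain, Le Bihan and Manton \cite{CLM} studied the complex case when the sample size $M$ and the dimension $N$ satisfy $M/N\to\gamma$. They identified a phase transition for Roy's test: an isolated impropriety coefficient $\lambda$ produces an outlying sample coefficient only when $\lambda^2>1/(\gamma-1)$. They proposed quaternion vectors, with their several levels of properness, as a further problem.

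Two questions follow. Is the phase transition a limit of the detection problem, or only of Roy's test? And what replaces it for other symmetries? The usual route to such results starts from a joint density of eigenvalues \cite{OMH,JO}. That route is closed for quaternion properness against general alternatives, and for three or more blocks, because the maximal invariant is no longer a list of eigenvalues.

This paper answers both questions for every compact group and every alternative of fixed rank. Its contributions are the exact limiting maximin power over all tests, a test that attains it, and a modification of Roy's test that reaches the detection threshold. The optimal test can be calibrated to keep its level under every symmetric distribution, with no loss of limiting power. We also locate the phase transition of the usual Roy statistic for quaternion vectors. For a single quaternion source it lies strictly above the detection threshold, outside one exceptional family.

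Section \ref{s:inv} introduces the invariant parameters and statistics. Section \ref{s:test} contains the results on testing, and Section \ref{s:ex} works out examples. Section \ref{s:rel} discusses earlier work, and Section \ref{s:con} concludes. The longer proofs are in the appendices.

\section{Impropriety under a group}\label{s:inv}

\subsection{Testing problem}

All spaces are real Euclidean spaces, and $\|\cdot\|$ is the operator norm. Let $G$ be a compact group with Haar probability $dg$. Fix inequivalent irreducible orthogonal representations $\mathsf H_1,\dots,\mathsf H_r$ of dimensions $h_1,\dots,h_r$. The maps of $\mathsf H_a$ that commute with $G$ form a division algebra $\mathbb D_a\in\{\mathbb R,\mathbb C,\mathbb H\}$, whose real dimension is denoted by $\delta_a$.

A \emph{module} is a finite orthogonal sum of copies of the $\mathsf H_a$. The letter $g$ denotes the action of a group element on any module. For a linear map $X:\cW\to\cU$ between modules, put
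\[
\av X=\int gXg^T\,dg .
\]
This is the orthogonal projection, for the inner product $\tr(X^TY)$, onto the space $\Hom(\cW,\cU)$ of equivariant maps. In tensor notation it is $\Pi=\int g\otimes g\,dg$. We write $\End(\cU)=\Hom(\cU,\cU)$.

The operators $g$ span an algebra $\mathcal B$ that acts on every module. Its block on $\mathsf H_a$ has dimension $h_a^2/\delta_a$. A \emph{scalar} is an element $c\in\mathcal B$ that multiplies each $\mathsf H_a$ by a real number $c_a$. Scalars commute with $G$ and with equivariant maps. Schur orthogonality gives
\begin{equation}\label{e:schur}
\int\tr_{\mathsf H_a}(g)\,g\,dg=\frac{\delta_a}{h_a}\mathbf 1_a,
\qquad (c\otimes I)\Pi=(I\otimes c)\Pi ,
\end{equation}
where $\mathbf 1_a$ is the projection onto the copies of $\mathsf H_a$.

We observe independent vectors $x_1,\dots,x_M\sim\mathcal N(0,C)$, with $C>0$, in the module $\cH=\bigoplus_a\mathsf H_a^{N_a}$ of dimension $d$. As in \cite{CLM}, write $\dot C=\av C$ and $\ddot C=C-\dot C$. The hypothesis of properness is
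\[
H_0:\ \ddot C=0 .
\]
Throughout, $M\to\infty$ with
\begin{equation}\label{e:regime}
\frac{\delta_aN_a}{h_aM}\to y_a>0,\qquad \lim\frac dM=\sum_a\frac{y_ah_a^2}{\delta_a}<1 .
\end{equation}
We regard $y=(y_a)$ and $\rho=y/(1-y)$ as scalars. For complex or quaternion vectors, $y=1/\gamma$ and $\rho=1/(\gamma-1)$. Condition \eqref{e:regime} then means $\gamma>2$ or $\gamma>4$ respectively.

\subsection{Invariant parameters}

A \emph{spike} is a symmetric operator $\Gamma$ on a fixed module $\cU$ such that $\av\Gamma=0$ and $I+\Gamma>0$. For an equivariant isometry $V:\cU\to\cH$, define
\[
\mathcal C(\Gamma)=\{B(I+V\Gamma V^T)B^T:\ B\in\End(\cH)\text{ invertible}\}.
\]
This class does not depend on $V$, and $\mathcal C(0)$ is the null hypothesis. Both the direction of the spike and the proper part of the covariance are thus unknown.

\begin{lemma}[Low-rank signal in proper noise]
If $C=C_0+C_1$, where $C_0$ is proper and $C_1$ has rank $k$, then $C\in\mathcal C(\Gamma)$ for a spike on a module of dimension at most $k\dim\mathcal B$.
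\end{lemma}
\begin{proof}
The range of $\ddot C=C_1-\av{C_1}$ lies in the module generated by the range of $C_1$. Let $\cU$ be the image of this module under $\dot C^{-1/2}$. Take $B=\dot C^{1/2}$, and let $\Gamma$ be the restriction of $\dot C^{-1/2}\ddot C\dot C^{-1/2}$ to $\cU$.
\end{proof}

Put $\tilde\Gamma=\rho^{-1/4}\Gamma\rho^{-1/4}$. For spikes $\Gamma$ on $\cU$ and $\Theta$ on $\cW$, define the self-adjoint operator
\begin{equation}\label{e:L}
\cL_{\Gamma,\Theta}(X)=\av{\tilde\Gamma X\tilde\Theta},\qquad X\in\Hom(\cW,\cU).
\end{equation}
We call $\cL_\Gamma=\cL_{\Gamma,\Gamma}$ the \emph{impropriety operator} of $\Gamma$. Since $\cL_{\Gamma,\Theta}$ is the compression of $\tilde\Gamma\otimes\tilde\Theta$ by $\Pi$,
\begin{equation}\label{e:trace}
\tr\cL_{\Gamma,\Theta}^m=\int\tr(\tilde\Gamma g_1\cdots\tilde\Gamma g_m)\,\tr(\tilde\Theta g_1\cdots\tilde\Theta g_m)\,dg_1\cdots dg_m .
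\end{equation}
In particular $\tr\cL_\Gamma^m\ge0$ for all $m$. Taking $m$ large and odd shows that $\|\cL_\Gamma\|$ is an eigenvalue of $\cL_\Gamma$.

We also need the \emph{attenuated covariance}
\begin{equation}\label{e:att}
C_\Gamma=(1-y)^{1/2}(I+\Gamma)(1-y)^{1/2}\quad\text{on }\cU .
\end{equation}

\subsection{Invariant statistics}

A statistic is \emph{invariant} if it is unchanged when every $x_i$ is replaced by $Bx_i$, for an invertible $B\in\End(\cH)$. Its law is then constant on each class $\mathcal C(\Gamma)$. With $S=M^{-1}\sum_ix_ix_i^T$, the classical invariant statistics are the eigenvalues of
\[
\Gamma(S)=\dot S^{-1/2}\ddot S\dot S^{-1/2}.
\]

We use finer ones. Let $A=M\dot S$ and
\[
P_{ij}=\int(x_i^TA^{-1}gx_j)\,g\,dg\in\mathcal B .
\]
To interpret these, fix a module $\cW$ and define $Z_i:\Hom(\cW,\cH)\to\cW$ by $Z_iX=X^Tx_i$. Then $Z_i^Tv=\av{x_iv^T}$, the operator $\sum_iZ_i^TZ_i$ is left multiplication by $A$, and $P_{ij}=Z_iA^{-1}Z_j^T$. Hence $P=(P_{ij})$ is the orthogonal projection of $\cW^M$ onto $\{(X^Tx_i)_i:X\in\Hom(\cW,\cH)\}$, and it is invariant. Replacing a single $x_i$ by $gx_i$ multiplies row $i$ of $P$ by $g$ on the left, and column $i$ by $g^T$ on the right.

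For a spike $\Theta$ and $m\ge1$, the \emph{cycle statistic} is
\begin{equation}\label{e:cycle}
T_m(\Theta)=\sum_{i_1,\dots,i_m\ \mathrm{distinct}}\tr\big(\Theta y^{-1}P_{i_1i_2}\,\Theta y^{-1}P_{i_2i_3}\cdots\Theta y^{-1}P_{i_mi_1}\big).
\end{equation}

\subsection{Distribution of the cycle statistics}

The next result covers both the null hypothesis and spikes of any strength.

\begin{theorem}[Central limit theorem for cycles]\label{t:clt}
Under $C\in\mathcal C(\Gamma)$, every finite family of cycle statistics converges, in law and in moments, to a Gaussian family, with
\[
\E T_m(\Theta)\to\tr\cL_{\Gamma,\Theta}^m,\qquad
\operatorname{cov}\big(T_m(\Theta),T_{m'}(\Theta')\big)\to1_{m=m'}\,2m\tr\cL_{\Theta,\Theta'}^m .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{a:clt}.
\end{proof}

\section{Testing for impropriety}\label{s:test}

\subsection{Maximin power}

Fix $\alpha\in(0,1)$. Let $\Phi$ be the standard normal distribution function, and let $t_\alpha=\Phi^{-1}(1-\alpha)$. The maximin power is
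\[
\beta_M(\Gamma)=\sup_\varphi\ \inf_{C\in\mathcal C(\Gamma)}\E_C\,\varphi .
\]
The supremum is over all tests $\varphi(x_1,\dots,x_M)$ whose false alarm probability is at most $\alpha$ throughout $\mathcal C(0)$. They need not be invariant.

\begin{theorem}[Detection threshold and maximin power]\label{t:main}
Under \eqref{e:regime}, for every spike $\Gamma$,
\[
\lim\beta_M(\Gamma)=
\begin{cases}
\Phi(\sigma-t_\alpha),\quad \sigma^2=-\tfrac12\log\det(I-\cL_\Gamma),&\text{if }\|\cL_\Gamma\|<1,\\[2pt]
1,&\text{if }\|\cL_\Gamma\|\ge1 .
\end{cases}
\]
The limit is attained by rejecting for large values of
\begin{equation}\label{e:opt}
Y=\sum_{m\le m_0}\frac{T_m(\Gamma)}{2m},
\end{equation}
where $m_0\to\infty$ sufficiently slowly.
\end{theorem}
\begin{proof}
The case $\Gamma=0$ is trivial. Otherwise $\cL_\Gamma\ne0$, because $\cL_\Gamma(I)=\av{\tilde\Gamma^2}$. Calibrate $Y$ by its exact null law. For fixed $m_0\ge2$, Theorem \ref{t:clt} gives the limits $\mathcal N(0,v)$ under $H_0$ and $\mathcal N(v,v)$ under $\mathcal C(\Gamma)$, where
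\[
v=\sum_{m\le m_0}\frac{\tr\cL_\Gamma^m}{2m}>0 .
\]
The power therefore tends to $\Phi(\sqrt v-t_\alpha)$.

If $\|\cL_\Gamma\|<1$, then $v\to\sigma^2$ as $m_0\to\infty$. If $\|\cL_\Gamma\|\ge1$, all terms are nonnegative and those with even $m$ are at least $1/(2m)$, so $v\to\infty$. A diagonal choice of $m_0$ gives the lower bound. The upper bound over all tests is proved in Appendix \ref{a:upper}.
\end{proof}

The test \eqref{e:opt} uses the Gaussian null law and the value of $\Gamma$. The first can be dispensed with, and above the threshold so can the second.

\begin{corollary}[Distribution-free and adaptive tests]\label{c:free}
Enlarge $H_0$ to all samples of independent vectors with $G$-invariant laws.
\begin{enumerate}
\item The limit of $\beta_M(\Gamma)$ is unchanged.
\item There is one sequence of level $\alpha$ tests whose power tends to one on $\mathcal C(\Gamma)$ for every spike with $\|\cL_\Gamma\|>1$, whatever its rank.
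\end{enumerate}
\end{corollary}
\begin{proof}
Calibrate each statistic by its conditional law under $x_i\mapsto g_ix_i$, with independent Haar elements $g_i$. Use a pseudo-inverse if $A$ is singular. The resulting tests have exact level \cite[Thm.~15.2.1]{LR}.

Step 5 of Appendix \ref{a:clt} shows that, under $\mathcal C(\Gamma)$, two independently randomized copies of the cycle statistics converge to independent copies of the null limit. The randomization quantiles therefore converge to the null quantiles \cite[Thm.~15.2.3]{LR}. This proves 1), since enlarging $H_0$ cannot increase $\beta_M$.

For 2), take a sequence $(\Theta_j)_{j\ge1}$ that is dense among the spikes of each module. Reject if some $T_m(\Theta_j)$ is significantly large at level $\alpha2^{-j}/(m(m+1))$. These levels sum to $\alpha$.

If $\|\cL_\Gamma\|>1$, continuity gives an index $j$ with $\|\cL_{\Gamma,\Theta_j}\|^2>\|\cL_{\Theta_j}\|$. For even $m$, the limiting mean of $T_m(\Theta_j)$ divided by its standard deviation then grows exponentially in $m$. The standardized critical value is $O(\sqrt{\log m})$. Let $M\to\infty$ and then $m\to\infty$.
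\end{proof}

\subsection{A test of Roy's type that reaches the threshold}

Above the threshold, a single symmetric eigenvalue problem suffices. For a spike $\Theta$ on $\cW$, chosen by the user, consider the quadratic form
\[
Q_\Theta(X)=\tr\big((C_\Theta^{-1}-I)X^TSX\big),\qquad X\in\Hom(\cW,\cH).
\]
Its number of negative eigenvalues is an invariant statistic, by Sylvester's law of inertia.

\begin{theorem}[Negative eigenvalues]\label{t:sign}
Suppose that $\|\cL_\Theta\|<1$ and that $1$ is not an eigenvalue of $\cL_{\Gamma,\Theta}$. Under $C\in\mathcal C(\Gamma)$, with probability tending to one, the number of negative eigenvalues of $Q_\Theta$ equals the number of eigenvalues of $\cL_{\Gamma,\Theta}$ larger than $1$.
\end{theorem}
\begin{proof}
See Appendix \ref{a:sign}.
\end{proof}

If $\|\cL_\Gamma\|>1$, take $\Theta=t\Gamma$ with $\|\cL_\Gamma\|^{-1}<t<\|\cL_\Gamma\|^{-1/2}$, avoiding finitely many values of $t$. Rejecting when $Q_\Theta$ has a negative eigenvalue then makes both error probabilities tend to zero.

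\subsection{Roy's test for complex and quaternion vectors}

Let $\mathbb D$ be $\mathbb C$ or $\mathbb H$, of real dimension $n$. Let $G$ be its unit sphere, acting by multiplication on $\cH=\mathbb D^N$, and let $M/N\to\gamma>n$. Put
\[
\lambda_c=\sqrt{\frac{n-1}{\gamma-1}},\qquad
z(\lambda)=\frac1\gamma\Big((\gamma-1)\lambda+n-2+\frac{n-1}\lambda\Big).
\]

\begin{theorem}[Phase transition of Roy's statistic]\label{t:roy}
Let $C\in\mathcal C(\Gamma)$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\Gamma$, followed by zeros. For fixed $j$, the $j$th largest eigenvalue of $\Gamma(S)$ converges in probability to $z(\max(\lambda_j,\lambda_c))$. The same holds for the smallest eigenvalues, with the negative eigenvalues of $\Gamma$ and with $\min(\cdot,-\lambda_c)$.
\end{theorem}
\begin{proof}
See Appendix \ref{a:roy}.
\end{proof}

For $n=2$, $z(\lambda)^2$ is the outlier location stated in \cite{CLM}. It is obtained there from the null law and from results on canonical correlations. The present proof works directly under the improper alternative.

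\section{Examples}\label{s:ex}

Suppose that $\cU=\mathsf H_a$ is irreducible. Every $X\in\End(\cU)$ is then a multiple of an orthogonal map. The Cauchy--Schwarz inequality, with equality at $X=I$, gives
\begin{equation}\label{e:irr}
\|\cL_\Gamma\|=\frac{\tr\Gamma^2}{h_a\rho_a}.
\end{equation}

\subsection{Complex vectors}

A spike with impropriety coefficients $\Lambda=\diag(\lambda_1,\dots,\lambda_k)$ is the map $u\mapsto\Lambda\bar u$ on $\mathbb C^k$. Here $\cL_\Gamma(X)=(\gamma-1)\Lambda\bar X\Lambda$, with eigenvalues $\pm(\gamma-1)\lambda_i\lambda_j$. The transition $\max_j\lambda_j^2=1/(\gamma-1)$ of \cite{CLM} is therefore the threshold for all tests. Below it,
\[
\sigma^2=-\frac12\sum_{i,j=1}^k\log\big(1-(\gamma-1)^2\lambda_i^2\lambda_j^2\big).
\]

\subsection{Quaternion vectors}

A spike on $\cU=\mathbb H$ is a traceless symmetric $4\times4$ matrix, with eigenvalues $\lambda_1,\dots,\lambda_4$. The thresholds of Theorems \ref{t:main} and \ref{t:roy} are respectively
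\[
\frac14\sum_j\lambda_j^2=\frac1{\gamma-1}
\qquad\text{and}\qquad
\frac13\max_j\lambda_j^2=\frac1{\gamma-1}.
\]
Three consequences follow.
\begin{itemize}
\item Since $\sum_j\lambda_j=0$, we have $\frac13\max_j\lambda_j^2\le\frac14\sum_j\lambda_j^2$, with equality only if three eigenvalues coincide. In every other case Roy's threshold is strictly the higher one. Between the two, detection is consistent although the extreme eigenvalues of $\Gamma(S)$ have their null limits.
\item The ratio of the two sides reaches $3$ at $\Gamma=\lambda\diag(1,1,-1,-1)$. This source is proper as a complex vector but not as a quaternion vector. For $\lambda^2=0.1$, consistent detection starts at $\gamma=11$, while outliers appear only for $\gamma>31$.
\item For several sources, the eigenvalues of $\Gamma$ do not determine detectability. On $\mathbb H^2$, the spikes $\lambda\diag(1,1,-1,-1)\oplus0$ and $\lambda\diag(1,-1,0,0)\oplus\lambda\diag(1,-1,0,0)$ have the same eigenvalues. The argument for \eqref{e:irr}, applied to each block of $X$, gives $\|\cL_\Gamma\|=(\gamma-1)\lambda^2$ for the first and half of this for the second.
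\end{itemize}

\subsection{Independence of several blocks}

Let $G=\{\pm1\}^r$ change the signs of $r$ real blocks of sizes $N_a$, so that $y_a=\lim N_a/M$. Then $H_0$ states that the blocks are independent, with arbitrary covariances. Suppose that one unknown direction in each block is correlated with the others, with correlations $\Gamma_{ab}$. Then $\cL_\Gamma$ is the $r\times r$ matrix with zero diagonal and entries
\[
\Gamma_{ab}^2/\sqrt{\rho_a\rho_b}\qquad(a\ne b).
\]
Consistent detection is possible exactly when its Perron eigenvalue is at least one. For $r=2$ this is the known threshold $\Gamma_{12}^4=\rho_1\rho_2$ of canonical correlation analysis \cite{BHPZ,JO}.

\section{Relation with existing work}\label{s:rel}

\subsection*{Problems that reduce to eigenvalues}

Onatski, Moreira and Hallin \cite{OMH} found power envelopes for several spikes in white noise. Johnstone and Onatski \cite{JO} treated tests based on eigenvalues, for rank-one alternatives, in the classical problems with one or two Wishart matrices. Dobriban \cite{Dob} optimized linear spectral statistics in correlated noise. Dense alternatives are studied in \cite{HPT}.

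The ten symmetry problems of \cite{ABJ}, which include complex properness, also have eigenvalues as maximal invariants. Theorem \ref{t:main} requires no such reduction. The quaternion example shows that, without it, the outlier threshold of $\Gamma(S)$ can differ from the detection threshold.

\subsection*{Invariant tests and all tests}

The general linear group is not amenable, so the Hunt--Stein theorem does not justify restricting attention to invariant tests \cite[Ch.~8]{LR}. Appendix \ref{a:upper} uses explicit priors instead. Under both hypotheses they reduce the proper variance by the factor $1-y$ along the spike. This choice was suggested by the priors of Kiefer and Schwartz \cite{KS}, whose Bayes tests are invariant.

\subsection*{Methods}

Matching a second moment with cycle counts is the small subgraph conditioning method \cite{Jan}. For spiked matrices, see \cite{PWBM} for second moments and \cite{BM} for cycles. The additional ingredients here are the cycles of the projection $P$, which remove the unknown covariance, and inequality \eqref{e:key}, which controls the second moment up to the threshold for every group. Counting negative eigenvalues, as in Theorem \ref{t:sign}, is analogous to the use of the Bethe Hessian for graphs \cite{SKZ}.

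\section{Concluding remarks}\label{s:con}

The operator \eqref{e:L} determines both the detection threshold and the optimal power below it, for each group symmetry model in the regime \eqref{e:regime}. For complex vectors it depends only on the impropriety coefficients. For quaternion vectors it carries more information than the eigenvalues of the spike.

The alternatives considered here are Gaussian and of fixed rank, and the sample covariance is invertible. Growing ranks and the case $d\ge M$ are not covered. Theorem \ref{t:roy} gives first-order limits only. The fluctuations of the quaternion Roy statistic are not determined here.

\appendices

\section{Proof of Theorem \ref{t:clt} (central limit theorem for cycles)}\label{a:clt}

By invariance, take $\cH=\cU\oplus\cH'$, $C=(I+\Gamma)\oplus I$ and $x_i=(u_i,x_i')$. Extend $\Gamma$ by zero on $\cH'$. Primes denote quantities computed from the $x_i'$. In this appendix, $O(\cdot)$ for a random variable refers to each fixed $L^p$ norm.

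We use the following standard facts. If $C=I$, the blocks of $A$ of the different types $a$ are independent Wishart matrices over $\mathbb D_a$, with dimension $N_a$, $Mh_a/\delta_a$ degrees of freedom and mean $MI$ \cite{And}. By the Marchenko--Pastur law, the normalized traces of $MA^{-1}$ and $M^2A^{-2}$ on block $a$ tend to $(1-y_a)^{-1}$ and $(1-y_a)^{-3}$. With or without a spike, \eqref{e:regime} gives $\|A^{-1}\|\le\|(MS)^{-1}\|=O(1/M)$. A spike changes $A$ by a matrix of bounded rank, so the two limits persist.

\emph{Step 1: a finite corner of $P$.}
Fix $l$ and let $A_0=\sum_{i>l}\av{x_ix_i^T}$. For $i\le l$, we allow $x_i$ to have covariance $I+\theta_i\Gamma$ with $\theta_i\in[0,1]$. All bounds are uniform in the $\theta_i$. Put
\[
W_{ij}=\int(x_i^TA_0^{-1}gx_j)\,g\,dg\quad(i,j\le l),\qquad
w=\int\tr(A_0^{-1}g)\,g\,dg .
\]
The block matrix $W$ is positive semidefinite. By Woodbury's identity, $(P_{ij})_{i,j\le l}=W(I+W)^{-1}$. The eigenspaces of $A_0$ are modules, so \eqref{e:schur} shows that $w$ is a positive scalar and that $w\to\rho$.

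Let $\Delta=W-wI$. Given $A_0$, its entries are Gaussian quadratic forms, up to constants. Their means and the norms of their matrices are $O(1/M)$. Thus $\Delta=O(M^{-1/2})$, and the conditional cumulants of $\sqrt M\Delta$ of order at least three tend to zero. In particular, $P_{ii}\to y$ in every $L^p$.

Entries indexed by different unordered pairs are conditionally uncorrelated. Moreover,
\[
M\,\E[\Delta_{12}\otimes\Delta_{12}\mid A_0]
=M\iint\tr(A_0^{-2}gh^T)\,g\otimes h\,dg\,dh+O(1/M)
\to\big(y(1-y)^{-3}\otimes I\big)\Pi .
\]
For $\Delta_{11}$, Wick's formula adds the same term with one factor transposed. Put $\hat P_{ij}=(1+w)^{-2}\Delta_{ij}$. We obtain, jointly and in moments,
\begin{equation}\label{e:local}
\sqrt M\,\hat P_{ij}\to\big(y(1-y)\big)^{1/2}\xi_{ij}.
\end{equation}
Here $\xi_{ji}=\xi_{ij}^T$, and the $\xi_{ij}$ with $i\le j$ are independent centered Gaussian elements of $\mathcal B$. For $i<j$ we have $\E\,\xi_{ij}\otimes\xi_{ij}=\Pi$, while $\xi_{ii}$ has the law of $(\xi_{12}+\xi_{12}^T)/\sqrt2$.

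\emph{Step 2: the block of $A^{-1}$ on $\cU$.}
Let the $u_i$ have any fixed covariance $C_\cU>0$, and let $A_\cU$ be the Schur complement of $A'$ in $A$. For $X\in\End(\cU)$, least squares gives
\[
\tr(X^TA_\cU X)=\sum_{i,j}u_i^TX\big(1_{i=j}I-P_{ij}'\big)X^Tu_j .
\]
The $u_i$ are independent of $P'$. The conditional variance of this sum is $O(M)$, and $M^{-1}\sum_iP'_{ii}\to y$ by Step 1. Hence
\begin{equation}\label{e:compl}
A_\cU/M\to(1-y)\av{C_\cU}\quad\text{in probability}.
\end{equation}
For $C_\cU=I+\Gamma$, it follows that the block of $MA_0^{-1}$ on $\cU$ tends to $(1-y)^{-1}$. The moment bounds make this convergence hold in every $L^p$.

\emph{Step 3: linearization.}
Expand a mixed moment of cycle statistics, and group the terms by their pattern of coinciding indices. Consider a pattern with $e$ edges in total. Let $s$ indices occur once, and call them \emph{single}. Let $t$ indices occur more than once. Then $e\ge s+2t$, so the number of realizations of the pattern is
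\begin{equation}\label{e:count}
(1+o(1))M^{s+t}=O\big(M^{(e+s)/2}\big).
\end{equation}
Label its indices $1,\dots,l$. Let $f$ be the corresponding product of traces, and let $\hat f$ be the same product with $\hat P$ in place of $P$. We claim that
\begin{equation}\label{e:lin}
\E(f-\hat f)=O\big(M^{-(e+s+1)/2}\big).
\end{equation}

The map $W\mapsto W(I+W)^{-1}$ has bounded derivatives of all orders on the positive semidefinite cone. Its first-order Taylor polynomial at $wI$ is $w(1+w)^{-1}I+\hat P$. The constant term contributes to no cycle, because it is diagonal and $\tr(\Theta c)=0$ for every scalar $c$. So $\hat f$ is the Taylor polynomial of $f$ of degree $e$. The derivatives of $f-\hat f$ of order $j$ in $W$ are therefore $O(M^{-(e+1-j)_+/2})$.

Let $i$ be single. Replacing $x_i$ by $gx_i$ changes one factor $\Theta$ into $g^T\Theta g$, in both $f$ and $\hat f$. Since $\av\Theta=0$, both expectations vanish when $\theta_i=0$. Gaussian interpolation in each single index thus gives
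\[
\E(f-\hat f)=\int_{[0,1]^s}\E_\theta\Big[\prod_{i\ \mathrm{single}}\tfrac12\tr(\Gamma\nabla_{u_i}^2)\,(f-\hat f)\Big]\,d\theta .
\]
These derivatives involve only the finitely many coordinates $u_i$. The matrix $W$ is quadratic in them. Its second derivatives are $O(1/M)$. So are its first derivatives, which are linear in the $\cU$-components of the vectors $A_0^{-1}gx_j$.

By the chain rule, each term is a derivative of $f-\hat f$ of some order $j\ge s$, multiplied by $j$ such factors. It is $O(M^{-(e+1+j)/2})$, which proves \eqref{e:lin}. By \eqref{e:count}, we may replace $f$ by $\hat f$.

\emph{Step 4: the limit.}
The function $\hat f$ is a homogeneous quadratic in each single $x_i$. Integrating this vector replaces $x_ix_i^T$ by $I+\Gamma$. The term $I$ contributes zero, by the averaging argument of Step 3. After these integrations there are three kinds of factors.
\begin{itemize}
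\item An edge between repeated indices is $O(M^{-1/2})$.
\item A run of $j\ge1$ single indices between repeated ones has $j+1$ edges. It gives a bilinear form with $j+1$ factors $A_0^{-1}$ separated by the finite-rank matrix $\Gamma$, and is $O(M^{-j-1})$.
\item A cycle of $m$ single indices gives
\[
\int\tr\Big(\prod_{j=1}^m\Theta y^{-1}(1+w)^{-2}g_j\Big)\tr\Big(\prod_{j=1}^m\Gamma A_0^{-1}g_j\Big)\,dg_1\cdots dg_m .
\]
By Step 2 and \eqref{e:schur}, each edge carries asymptotically the scalar $\rho^{-1}/M$. By \eqref{e:trace}, the integral is $M^{-m}(\tr\cL_{\Gamma,\Theta}^m+o(1))$.
\end{itemize}
The count \eqref{e:count} supplies a factor $M^{1/2}$ for each edge and each single index. A run of the second kind therefore loses a factor $M^{-1/2}$. A pattern survives only if its single indices form whole cycles and all its other indices occur exactly twice.

Apply \eqref{e:local} to the cycles made of repeated indices. A nonzero limit requires each unordered pair to occur an even number of times as an edge. A cycle of length two that shares no edge is independent of the others in the limit, and its mean is $\tr(\tilde\Theta\av{\tilde\Theta})=0$. Since each index lies in exactly two cycles, the remaining cycles must coincide in pairs.

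Two cycles of length $m\ge3$ can be aligned in $2m$ ways. Each alignment contributes
\[
\E\,\tr(\tilde\Theta\xi_{12}\cdots\tilde\Theta\xi_{m1})\,\tr(\tilde\Theta'\xi_{12}\cdots\tilde\Theta'\xi_{m1})=\tr\cL_{\Theta,\Theta'}^m .
\]
For $m=2$ there are two alignments, each with two Wick pairings. For $m=1$ the law of $\xi_{11}$ supplies the factor $2$.

The limiting moment is thus a sum over partitions of the cycles into singletons and pairs, weighted by the stated means and covariances. These are Gaussian moments, and the theorem follows.

\emph{Step 5: randomized statistics.}
Consider a mixed moment of two independently randomized copies, as in Corollary \ref{c:free}. A term vanishes if some index occurs exactly once in one copy. Every term is $O(M^{-e/2})$. Hence only those patterns survive in which each index occurs exactly twice, both times in the same copy. The law of $(\xi_{ij})$ is invariant under $\xi_{ij}\mapsto g_i\xi_{ij}g_j^T$. Step 4 then gives two independent centered Gaussian families with the null covariances. \hfill$\square$

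\section{Proof of the upper bound in Theorem \ref{t:main} (maximin power)}\label{a:upper}

Assume $0<\|\cL_\Gamma\|<1$. Write $\cU=\bigoplus_a\mathsf H_a^{k_a}$ and $D=C_\Gamma-I$. Let $V$ be a uniformly distributed equivariant isometry from $\cU$ to $\cH$.

Let $\mathbb P_1$ be the law of the sample with covariance $I+VDV^T$, averaged over $V$. Let $\mathbb P_0$ be the same mixture with $\Gamma$ replaced by zero on $\cU$, that is, with $D=-y$. These are mixtures over $\mathcal C(\Gamma)$ and $\mathcal C(0)$ respectively. Let $L_1$ and $L_0$ be their densities with respect to the law $\mathbb P_*$ that has $C=I$.

\emph{Step 1: a trace inequality.}
For $X\in\End(\cU)$, put $X_1=(y(1-y))^{1/2}X$. Since $\av\Gamma=0$, the cross terms vanish in the expansion
\begin{equation}\label{e:quad}
\tr(DXDX^T)=\tr(y^2XX^T)+\tr\big(X_1^T\cL_\Gamma(X_1)\big).
\end{equation}
With $\eta=\max_a\big(y_a+(1-y_a)\|\cL_\Gamma\|\big)<1$, it follows that
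\begin{equation}\label{e:eta}
|\tr(DXDX^T)|\le\eta\tr(yXX^T).
\end{equation}
Apply this to the projection $X$ onto the module $\mathcal Bv$ generated by a unit vector $v$. By \eqref{e:regime},
\[
(v^TDv)^2\le\tr(DXDX)\le\tr(yX)\le\sum_ay_ah_a^2/\delta_a<1 .
\]
Thus $\|D\|<1$.

Let $R\in\End(\cU)$ be positive definite and let $p\ge1$ be an integer. Write $\|\cdot\|_{2p}$ for the Schatten norm. The analytic function $\zeta\mapsto R^{p\zeta/2}DR^{p\zeta/2}$ has operator norm $\|D\|$ on $\operatorname{Re}\zeta=0$. Its squared Hilbert--Schmidt norm on $\operatorname{Re}\zeta=1$ is $\tr(DR^pDR^p)$. Complex interpolation at $\zeta=1/p$, followed by \eqref{e:eta}, gives
\[
\|R^{1/2}DR^{1/2}\|_{2p}^{2p}\le\|D\|^{2p-2}\tr(DR^pDR^p)\le\eta\tr(yR^{2p}).
\]

An invertible $q\in\End(\cU)$ can be written as $R_1^{1/2}UR_2^{1/2}$, where $R_1=(qq^T)^{1/2}$, $R_2=(q^Tq)^{1/2}$ and $U$ is orthogonal. Then $DqDq^T$ is similar to $(R_1^{1/2}DR_1^{1/2})U(R_2^{1/2}DR_2^{1/2})U^T$. H\"older's inequality and continuity give, for every $q\in\End(\cU)$,
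\[
|\tr(DqDq^T)^p|\le\eta\tr\big(y(qq^T)^p\big).
\]
Divide by $p$ and sum. For $\|q\|<1$ we obtain
\begin{equation}\label{e:key}
-\log\det(I-DqDq^T)\le-\eta\tr\big(y\log(I-qq^T)\big).
\end{equation}

\emph{Step 2: the second moment.}
Let $q=V^TV'$, where $V'$ is an independent copy of $V$. Since $\|D\|<1$, Gaussian integration gives
\[
\E_*L_1^2=\E\det(I-DqDq^T)^{-M/2}.
\]
The blocks $q_a$ of $q$ are independent $k_a\times k_a$ corners of Haar unitary matrices over $\mathbb D_a$. Their densities are proportional to $\det_{\mathbb D_a}(I-q_aq_a^*)^{\delta_a(N_a-2k_a+1)/2-1}$ \cite[Ch.~3]{For}. The real determinant on block $a$ is the $h_a$th power of the determinant over $\mathbb D_a$. So the density of $q$ on $\{\|q\|<1\}$ is proportional to
\[
\exp\Big(\frac M2\tr\big(y_M\log(I-qq^T)\big)\Big),
\]
for scalars $y_M\to y$.

Substitute $q=X/\sqrt M$. By \eqref{e:key}, this function times the determinant factor is at most $e^{-c\tr XX^T}$, for some $c>0$ and all large $M$. The same bound holds without the determinant factor. Dominated convergence and \eqref{e:quad} give
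\begin{equation}\label{e:second}
\E_*L_1^2\to
\frac{\int\exp\big(-\frac12\tr(yXX^T)+\frac12\tr(DXDX^T)\big)\,dX}{\int\exp\big(-\frac12\tr(yXX^T)\big)\,dX}
=e^{v_0+\sigma^2},
\end{equation}
where $v_0=-\frac12\sum_a\delta_ak_a^2\log(1-y_a)$. In the same way, $\E_*L_0^2\to e^{v_0}$.

\emph{Step 3: the statistic that accounts for $v_0$.}
Let $\ell_a$ be the log-determinant over $\mathbb D_a$ of block $a$ of $A$, and put
\[
Y_0=-\frac12\sum_a\delta_ak_a(\ell_a-\E_*\ell_a).
\]
By the Bartlett decomposition, under $\mathbb P_*$ the centered $\ell_a$ are independent and asymptotically normal, with variances $-(2/\delta_a)\log(1-y_a)$. Hence $Y_0\to\mathcal N(0,v_0)$.

Under $\mathbb P_0$ and $\mathbb P_1$, the joint law of $Y_0$ and $P$ given $V$ does not depend on $V$. Fix $V$ and write $\det A=\det A'\det A_\cU$. By \eqref{e:compl}, $A_\cU/M$ tends to $1-y$ under $\mathbb P_*$, and to $(1-y)^2$ under both mixtures. The law of $A'$ is the same in all three cases. Each $\ell_a$ is therefore shifted by $k_a\log(1-y_a)$, and $Y_0\to\mathcal N(v_0,v_0)$ under both mixtures.

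By Basu's theorem, $A'$ is independent of $P'$. The pair $(A',P')$ is independent of the $u_i$, and $P$ is a function of $P'$ and the $u_i$. Thus $Y_0$ is asymptotically independent of the statistic $Y$ in \eqref{e:opt}.

Let $m_0\to\infty$ slowly, and put $v=v_0+\sigma^2$. By Theorem \ref{t:clt}, $Y_0+Y$ tends to $\mathcal N(0,v)$ under $\mathbb P_*$ and to $\mathcal N(v,v)$ under $\mathbb P_1$.

\emph{Step 4: the likelihood ratio.}
Let $\psi$ be bounded and continuous, and let $\xi\sim\mathcal N(0,v)$. Expanding the square and using \eqref{e:second} and Step 3,
\[
\E_*\big(L_1-\psi(Y_0+Y)\big)^2\to\E\big(e^{\xi-v/2}-\psi(\xi)\big)^2 .
\]
Take $\psi(t)=\min(e^{t-v/2},c)$ and let $c\to\infty$. This shows that $L_1-e^{Y_0+Y-v/2}\to0$ in $\mathbb P_*$-probability. The same argument gives $L_0-e^{Y_0-v_0/2}\to0$. Hence
\[
\log(L_1/L_0)=Y-\sigma^2/2+o_P(1).
\]
The second moments are bounded, so this also holds under $\mathbb P_0$ and $\mathbb P_1$. Under these laws, $Y$ tends to $\mathcal N(0,\sigma^2)$ and $\mathcal N(\sigma^2,\sigma^2)$ respectively. By the Neyman--Pearson lemma, the best power for $\mathbb P_0$ against $\mathbb P_1$ tends to $\Phi(\sigma-t_\alpha)$.

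A test of level $\alpha$ on $\mathcal C(0)$ has level $\alpha$ under $\mathbb P_0$. Its minimum power on $\mathcal C(\Gamma)$ is at most its power under $\mathbb P_1$. This proves the bound. \hfill$\square$

\section{Proof of Theorem \ref{t:sign} (negative eigenvalues)}\label{a:sign}

For a symmetric operator $F$ on $\cW$, let $\cQ=M^{-1}\sum_iZ_i^TFZ_i$. This is the operator of the form $\tr(FX^TSX)$. In Steps 1 and 2 we take $C=I$.

We use the strong asymptotic freeness of a GOE matrix and a strongly convergent family of deterministic matrices \cite{FSW}. It states that the normalized trace and the norm of each polynomial in these matrices converge almost surely to their values in a $C^*$-algebra with a faithful trace. The statement extends to polynomials with matrix coefficients \cite{Male}.

The data matrix is an off-diagonal block of a GOE matrix. The two block projections and a basis of $\mathcal B$ converge strongly, by \eqref{e:regime}. Finally, $\cQ$ is the compression of $S\otimes F$ by $\Pi$. Its spectrum therefore converges to that of an operator $\cQ_\infty(F)$, which is linear in $F$. The spectrum of $\cQ_\infty(F)$ is the support of the limiting eigenvalue distribution.

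\emph{Step 1: the resolvent equation.}
Let $\operatorname{Im}\omega>0$ and $\cR=(\cQ-\omega)^{-1}$. Let $\cR_i$ be the resolvent with sample $i$ removed, and put $K_i=Z_i\cR_iZ_i^T/M$. Woodbury's identity gives
\begin{equation}\label{e:wood}
Z_i\cR=(I+K_iF)^{-1}Z_i\cR_i,\qquad (I+K_iF)^{-1}=I-Z_i\cR Z_i^TF/M .
\end{equation}
In particular, the inverse in \eqref{e:wood} has bounded moments.

The operator $\E\cR$ commutes with all equivariant orthogonal maps of $\cH$. It therefore has the form $X\mapsto X\kappa$, with $\kappa$ symmetric in the complexification of $\End(\cW)$. Given the other samples, $K_i$ is a Gaussian quadratic form of variance $O(1/M)$. Replacing one other sample changes its conditional mean by $O(1/M)$, since the resolvent changes by a bounded operator of bounded rank. The Efron--Stein inequality and \eqref{e:schur} thus give $K_i-y\kappa\to0$ in $L^2$.

By \eqref{e:wood},
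\[
I+\omega\cR=\frac1M\sum_iZ_i^TF(I+K_iF)^{-1}Z_i\cR_i .
\]
Replacing $K_i$ by $y\kappa$ causes an error of expected trace norm $o(M)$. For a deterministic symmetric $b$, the operator $\E Z_i^TbZ_i$ is $X\mapsto X\av b$. Taking expectations, we find that every limit point $K$ of $y\kappa$ satisfies
\begin{equation}\label{e:dyson}
yK^{-1}=\av b-\omega,\qquad b=F(I+KF)^{-1}.
\end{equation}
We have $\operatorname{Im}K\ge0$ and $\operatorname{Im}b=-b^*(\operatorname{Im}K)b\le0$. So \eqref{e:dyson} forces $\operatorname{Im}K>0$.

There is at most one such solution, by the argument of \cite{HRS}. Indeed, it is a fixed point of the composition of the three maps
\[
K\mapsto\omega/2-\av{F(I+KF)^{-1}},\qquad K\mapsto K+\omega/2,\qquad K\mapsto-yK^{-1}.
\]
Each is a holomorphic self-map of $\{\operatorname{Im}K>0\}$. None expands the Carath\'eodory metric $\|(\operatorname{Im}K)^{-1/2}dK(\operatorname{Im}K)^{-1/2}\|$, and the second strictly contracts it.

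Denote the solution by $K(\omega)$, and the corresponding $b$ by $b(\omega)$. Both are analytic, as locally bounded limits of analytic functions. The Stieltjes transform of the limiting eigenvalue distribution is a linear functional of $K(\omega)$ with real coefficients.

\emph{Step 2: positivity under the null hypothesis.}
Take $F=C_\Theta^{-1}-I$ and $D=C_\Theta-I$. At $K=I$ we have $b=-D$ and $\av b=y$. Thus $K=I$ solves \eqref{e:dyson} at $\omega=0$. The linearized equation at this point is
\[
y\,dK-\av{D\,dK\,D}=I\,d\omega .
\]
By \eqref{e:eta}, applied to $\Theta$, the map $X\mapsto y^{-1}\av{DXD}$ has norm less than one for the inner product $\tr(yX^TY)$. It also preserves positive semidefiniteness. Its Neumann series shows that the linearized equation is uniquely solvable and that $dK/d\omega>0$.

The implicit function theorem gives an analytic solution near $0$ that is real for real $\omega$. It has positive imaginary part at $\omega=i\epsilon$ for small $\epsilon>0$, so it continues $K(\omega)$. By Stieltjes inversion, $0$ is not in the spectrum of $\cQ_\infty(F)$.

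The same argument applies to $t\Theta$ for every $t\in[0,1]$. At $t=0$ we have $F=\rho$, and $\cQ_\infty(F)$ is positive definite by \eqref{e:regime}. By continuity it is positive definite at $t=1$. Hence, for some $\epsilon>0$, $\cQ\ge\epsilon I$ with probability tending to one.

\emph{Step 3: the spike.}
By invariance, take $C=(I+\Gamma)\oplus I$ on $\cU\oplus\cH'$. Step 2 applies to the restriction $\cQ'$ of $\cQ$ to $\Hom(\cW,\cH')$. With probability tending to one, $Q_\Theta$ therefore has as many negative eigenvalues as its Schur complement on $\Hom(\cW,\cU)$. This complement is the form
\[
X\mapsto\frac1M\sum_{i,j}u_i^TX\,b_{ij}(0)\,X^Tu_j,\qquad
b_{ij}(\omega)=1_{i=j}F-\frac1MFZ_i'(\cQ'-\omega)^{-1}Z_j'^TF .
\]
The matrix $(b_{ij}(\omega))$ is independent of the $u_i$. With probability tending to one, it is analytic and bounded in norm on a fixed disc around $0$.

By \eqref{e:wood} and Step 1, $M^{-1}\sum_ib_{ii}(\omega)\to b(\omega)$ in probability when $\operatorname{Im}\omega>0$. Equicontinuity extends this to $\omega=0$, where $b(0)=I-C_\Theta$. The conditional variance of the Schur complement is $O(1/M)$, so it converges to
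\[
\tr\big((I-C_\Theta)X^T(I+\Gamma)X\big)=\tr\big(X_1^T(I-\cL_{\Gamma,\Theta})(X_1)\big),\qquad X_1=y^{1/2}X .
\]
The cross terms vanish because $\av\Gamma=\av\Theta=0$. The limit is a nondegenerate form on a space of fixed dimension, so the number of negative eigenvalues converges. \hfill$\square$

\section{Proof of Theorem \ref{t:roy} (phase transition of Roy's statistic)}\label{a:roy}

Take $\cW=\mathbb D$, with unit element $e_1$, and put $J=ne_1e_1^T-I$. Then $\av J=0$ and $J^2=(n-2)J+(n-1)I$. The map $X\mapsto v=Xe_1$ identifies $\Hom(\mathbb D,\cH)$ with $\cH$, and
\[
\tr(X^TSX)=n\,v^T\dot Sv,\qquad\tr(JX^TSX)=n\,v^T\ddot Sv .
\]
For $\theta\ne0$ such that $I+\theta J$ is invertible, direct calculation gives
\begin{equation}\label{e:pencil}
\frac{(I+\theta J)^{-1}}{1-y}-I=\frac{\theta\,\big(z(\rho/\theta)I-J\big)}{(1-y)(1-\theta)(1+(n-1)\theta)} .
\end{equation}

Let $\ell>\lambda_c$ not be an eigenvalue of $\Gamma$. Put $\theta=\rho/\ell$ and $\Theta=\theta J$. Since $\gamma>n$, we have $\theta<1/(n-1)$, so $\Theta$ is a spike. By \eqref{e:irr}, $\|\cL_\Theta\|=\lambda_c^2/\ell^2<1$. Under the identification above, $\cL_{\Gamma,\Theta}$ is $\Gamma/\ell$.

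By \eqref{e:pencil}, $Q_\Theta$ is a positive multiple of $v^T(z(\ell)\dot S-\ddot S)v$. Theorem \ref{t:sign} now shows that, with probability tending to one, $\Gamma(S)$ has as many eigenvalues above $z(\ell)$ as $\Gamma$ has above $\ell$. The function $z$ increases on $[\lambda_c,\infty)$. This locates the outliers, and bounds all other eigenvalues by $z(\lambda_c)+o_P(1)$.

It remains to prove the matching lower bound. Restricting the pair of forms $(\ddot S,\dot S)$ to $\cH'$ and using the min--max principle reduces it to the null case. There, strong convergence shows that the $j$th largest eigenvalue of $\Gamma(S)$ tends to the top $z_0$ of the limiting spectrum.

Suppose that $z_0<z(\lambda_c)$. Choose $\zeta>z_0$ in the interval $(z(-\lambda_c),z(\lambda_c))$, and put $F=\zeta I-J$. Then $\cQ_\infty(F)$ is positive definite. By \eqref{e:wood}, $K(\omega)$ and $(I+K(\omega)F)^{-1}$ extend continuously to $\omega=0$. There $K$ is a real multiple of the identity, and it is nonzero by \eqref{e:dyson}.

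Equation \eqref{e:dyson} becomes $\av{(I+KF)^{-1}}=1-y$. Hence $(I+KF)^{-1}=(1-y)(I+\theta J)$ for some real $\theta\ne0$. By \eqref{e:pencil}, $\zeta=z(\rho/\theta)$. But on the nonzero reals $z$ takes no value in $(z(-\lambda_c),z(\lambda_c))$, which is a contradiction.

The smallest eigenvalues are treated in the same way, with $\ell<-\lambda_c$ and $F=J-\zeta I$. \hfill$\square$

\end{document}
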